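# A Short Proof of a Corrected Exploration Bound for Concurrent, Continuous State MDPs with Delayed Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Pazis and Parr (2016), which bounds the total cost of exploration (TCE) in concurrent, continuous state MDPs with delayed updates. The theorem is false as stated: on an MDP meeting all of its hypotheses, their algorithm has infinite TCE with probability close to one. We give a short, self-contained proof of the same conclusion, with the same error terms and rates, for a corrected algorithm. The corrected learner uses a fixed partition, never raises a value, and keeps more samples. The only concentration result we use is Hoeffding's lemma.

## 1 Introduction and Motivation

Exploration algorithms based on value iteration use each sample many times. This saves experience, but it makes the value function depend on the samples used to back it up. Handling that dependence by uniform convergence usually costs an extra factor of the size of the space.

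Theorem 8.5 of Pazis and Parr (2016) asserts a TCE bound that is linear in the covering number $N$, with no such factor. **It cannot be proved at full strength, because it is false** (Proposition 7.2). The stored successors of an action can keep the maximal value forever, even after typical successors have been found to be poor.

We prove its conclusion after three changes:

1. The learner is given a cover, and uses the resulting partition in place of overlapping balls.
2. A value is overwritten only by a smaller one.
3. The lower bound on $k$, the number of samples kept per unit, is multiplied by $N$. The TCE bound depends on $k$ only logarithmically.

Continuous states, concurrency and arbitrary delays are all retained, and the original side condition on $N$ is dropped. Section 8 removes the need for a given cover at the price of one larger constant in the error. It also gives a conditional result for the unmodified algorithm.

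## 2 Background

We treat the identity of an MDP as part of the state, and call a state-action-MDP triple $x=(s,a)$ a *point*. Each state has finitely many actions. Rewards lie in $[0,R_{\max}]$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The constant $Q_{\max}\le HR_{\max}$ bounds the value of every policy, and $\hat Q_{\max}=R_{\max}+\gamma Q_{\max}\ge Q_{\max}$. All sets and functions are assumed measurable, and $z_+=\max\{z,0\}$.

For a bounded function $Q$ on points, let
$$V_Q(s)=\max_a Q(s,a),\qquad BQ(x)=\mathbb E[\,r+\gamma V_Q(s')\mid x\,].$$
The operator $B$ is monotone, $B(Q+c)=BQ+\gamma c$ for constants $c$, and its iterates converge to $Q^*$. Consequently
$$Q\le BQ\ \Rightarrow\ Q\le Q^*,\qquad\quad BQ\le Q+c\ \Rightarrow\ Q^*\le Q+Hc. \tag{1}$$

## 3 Overview

The proof has three parts. Optimism follows by comparison with one deterministic function.

Sample reuse is handled for all units at once. Because values only decrease, their level sets at any threshold are nested over the entire run. There are only $e^{O(N\log N)}$ ways to give each unit one set from a nested family, so a union bound costs $O(\log N)$ per unit on average.

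Finally, a one-step recursion turns total Bellman error into TCE. It covers concurrency and delays without a truncated horizon or an auxiliary MDP of known states.

## 4 Definitions and Assumptions

Definitions 4.1–4.4 restate those of Pazis and Parr in shorter notation.

**Definition 4.1.** Let $d$ be any metric on points, and let $d^+(x,y)=(d(x,y)-d_{known})_+$. A *cover* is a set of points such that every reachable point is within $d_{known}$ of one of them. The *covering number* $N$ is the largest size of an inclusion-minimal cover. As in the original theorem, $N\ge2$.

**Definition 4.2.** Let $K$ consist of $k$ and the powers of two below $k$, so that $|K|=L=\lceil1+\log_2k\rceil$. Given $\epsilon_s,\epsilon_a>0$ and $\delta\in(0,1)$, set
$$\epsilon_b^2=\frac{\hat Q_{\max}^2}{2}\ln\frac{4LN^2}{\delta},\qquad b_n=\frac{\epsilon_b}{\sqrt n},\qquad \eta=(1-\gamma)\epsilon_s .$$
A *unit* $u$ has a center, a value $q(u)\ge0$, and up to $k$ samples $(x_l,r_l,s_l')$ taken within $d_{known}$ of the center. Its first $n_u$ samples are *active*, where $n_u$ is its sample count rounded down to $K\cup\{0\}$. For $n=n_u>0$, its backup is
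$$F(Q,u)=b_n+\frac1n\sum_{l\text{ active}}\big(r_l+\gamma V_Q(s'_l)\big).$$

**Definition 4.3.** Let $U$ be a set of at most $N$ units. The unit *serving* $x$ minimizes $d^+(x,u)+b_{n_u}$ among units with $n_u>0$. Distances are measured to centers, and ties follow a fixed rule. With $u$ serving $x$,
$$Q_U(x)=\min\{Q_{\max},\,q(u)+d^+(x,u)\},\qquad \tilde BQ(x)=\min\{Q_{\max},\,F(Q,u)+d^+(x,u)\}.$$
Both equal $Q_{\max}$ when $U$ is empty.

**Definition 4.4.** Let $B^\pi$ be the Bellman operator of policy $\pi$. The constant $\epsilon_c\ge0$ is the least for which
$$|B^\pi Q_U(x)-B^\pi Q_U(y)|\le\epsilon_c+d^+(x,y)\quad\text{for all }x,y,\pi,U.$$
Taking $\pi$ greedy gives the same inequality for $B$.

**Definition 4.5.** Given a minimal cover, place units with equal counts at its members. The *cell* of a unit is the set of reachable points it serves. A *cell function* is constant on each cell and takes values in $[0,Q_{\max}]$.

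There are at most $N$ cells, and each lies within $d_{known}$ of its center. On reachable points, every cell function $Q$ has the form $Q_U$. Applying Definition 4.4 twice, through the center, gives
$$|BQ(x)-BQ(y)|\le2\epsilon_c\quad\text{whenever $x$ and $y$ share a cell.} \tag{2}$$

**Definition 4.6.** The *sampling error* of a function $Q$ at unit $u$ is
$$S_{u,n}(Q)=\sum_l\big(r_l+\gamma V_Q(s_l')-BQ(x_l)\big),$$
summed over the first $n$ samples of $u$, or over all of them if it never receives $n$. For $n=n_u>0$,
$$F(Q,u)=b_n+\frac1n\sum_{l\text{ active}}BQ(x_l)+\frac{S_{u,n}(Q)}n. \tag{3}$$

## 5 Concurrent Exploration

Each of $k_p$ MDPs is controlled greedily with respect to the latest value function it has received. All samples go to one learner. A sample that increases some $n_u$ is a *trigger*, and there are at most $NL$ triggers.

The **original learner** opens a unit at any sampled point farther than $d_{known}$ from all centers, initializing it with the stored samples in that radius. Each sample joins every unit within $d_{known}$ that is not full. After a trigger, the learner repeats the sweep $q(u)\leftarrow F(Q_U,u)$ and publishes each result. It stops when a sweep changes $Q_U$ by at most $\epsilon_a$ at every center.

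The **monotone learner** has one unit for each cell of a given minimal cover. It first publishes $Q\equiv Q_{\max}$, and then repeats:

1. Add each waiting sample to its cell, unless that cell already holds $k$. If a trigger occurred, raise a flag.
2. If the flag is up, set $Q(u)\leftarrow\min\{Q(u),F(Q,u)\}$ simultaneously for all cells with $n_u>0$, and publish $Q$. Lower the flag if no value moved by more than $\epsilon_a$.

## 6 Concurrency, Time, and Delay Models

Number the steps of all MDPs $i=1,2,\dots$ in global time order. As in the original model, samples are processed in this order. Step $i$ uses a published function $Q_i$, chooses $x_i=(s_i,a_i)$, and observes $(r_i,s_i')$.

Let $\mathcal F_i$ be the history up to the choice of $x_i$, including all earlier outcomes. Given $\mathcal F_i$, the outcome of step $i$ follows the law of the MDP at $x_i$. Write $i^+$ for the next step in the same MDP. The value of the non-stationary policy actually followed is
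$$V_i^{\tilde\pi}=\mathbb E[\,r_i+\gamma r_{i^+}+\gamma^2r_{i^{++}}+\cdots\mid\mathcal F_i\,].$$

**Definition 6.1.** The *delay steps* of a trigger in MDP $j$ run from the triggering action until $j$ receives a function that incorporates the trigger and has passed the stopping test. Their number is $D_{u,j,n}$ for the trigger that raises $n_u$ to $n$. If there is no such trigger, $D_{u,j,n}=0$.

**Definition 6.2.** Step $i$ is *settled* if $Q_i$ incorporates all triggers before $i$ and has passed the stopping test. Step 1 also counts as settled.

Whether $i$ is settled is determined by $\mathcal F_i$, and every non-delay step is settled. If $i$ is settled and $[i,i^+)$ contains no trigger, then $i^+$ is settled and $Q_{i^+}=Q_i$.

**Definition 6.3.** The tolerance and the cost of step $i$ are
$$\epsilon=\frac{4\epsilon_c+2\epsilon_a}{1-\gamma}+3\epsilon_s,\qquad \epsilon_e(i)=\big(V^*(s_i)-V^{\tilde\pi}_i-\epsilon\big)_+ .$$
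Thus $V_i^{\tilde\pi}\ge V^*(s_i)-\epsilon-\epsilon_e(i)$ at every step of every MDP. The *TCE* is $\sum_i\epsilon_e(i)$.

## 7 Analysis

All proofs are in the appendix. We begin with the statement under review.

**Claim 7.1** (Pazis and Parr 2016, Theorem 8.5). *Run the original learner with $k\ge\epsilon_b^2/\eta^2$, and suppose that*
$$2\lceil H\ln(Q_{\max}/\epsilon_s)\rceil\ln(2L/\delta)<(1+k_p)N.$$
*Then, with probability at least $1-\delta$,*
$$\sum_{\text{non-delay }i}\epsilon_e(i)=\tilde O\left(\Big(\frac{\hat Q_{\max}}{\epsilon_s(1-\gamma)}+k_p\Big)\frac{N\hat Q_{\max}}{1-\gamma}\right), \tag{4}$$
*and for each MDP $j$,*
$$\sum_{\text{delay steps }i\text{ of }j}\epsilon_e(i)\le Q_{\max}\sum_{n\in K}\sum_uD_{u,j,n}. \tag{5}$$

**Proposition 7.2.** *Claim 7.1 is false. For every $\delta$, there are instances satisfying its hypotheses, with one MDP, instantaneous updates and $\epsilon_c=0$, on which the sum in (4) is infinite with probability arbitrarily close to one.*

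The corrected theorem rests on three lemmas.

**Lemma 7.3** (Optimism). *For the monotone learner, with probability at least $1-\delta/4$, we have $Q_i\ge Q^*-2H\epsilon_c$ for all $i$.*

**Lemma 7.4** (Sample reuse). *For the monotone learner, let*
$$Z_{u,n}=\sup_i\big(S_{u,n}(Q_i)-n\eta\big)_+,\qquad Z=\frac{N\epsilon_b^2}{4\eta}.$$
*With probability at least $1-\delta/4$, we have $\sum_uZ_{u,n}\le Z$ for every $n\in K$.*

**Lemma 7.5** (From Bellman error to TCE). *Consider either learner and constants $\kappa,C\ge0$. Let $e_i=(Q_i(x_i)-BQ_i(x_i)-\kappa)_+$ at settled steps, and $e_i=0$ otherwise. Outside an event of probability at most $\delta/2$, the inequality $\sum_ie_i\le C$ implies*
$$\sum_{\text{settled }i}\big(Q_i(x_i)-V_i^{\tilde\pi}-H\kappa\big)_+\le2H\big(C+k_p(NL+1)Q_{\max}\big)\ln\frac4\delta .$$

**Theorem 7.6.** *Run the monotone learner with $k\ge N\epsilon_b^2/\eta^2$. Then (5) always holds, and with probability at least $1-\delta$,*
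$$\sum_{\text{non-delay }i}\epsilon_e(i)\le\frac{NL}{1-\gamma}\left(\frac{\epsilon_b^2}{\epsilon_s(1-\gamma)}+6k_pQ_{\max}\right)\ln\frac4\delta . \tag{6}$$

Since $\epsilon_b^2$ is $\hat Q_{\max}^2$ times a logarithm, (6) is (4) with the logarithmic factors in $N$, $k$ and $1/\delta$ written out.

## 8 Discussion

### The price of the correction

The larger $k$ multiplies the bounds on storage and on work per sweep by about $N$, so both remain polynomial. Between triggers, sweeps starting from $Q^0$ iterate the $\gamma$-contraction $Q\mapsto\min\{Q^0,F(Q,\cdot)\}$, so they converge at the usual geometric rate. For discrete MDPs without generalization, cells are single points and the first change has no effect.

### Learning the cover

The monotone learner can also choose its own centers. On receiving sample $l$, it examines $x_l$ and then each point $(s'_l,a')$. Any of these that is farther than $d_{known}$ from all current centers becomes a center. A point belongs to the cell of the oldest center within $d_{known}$, and we use the same tie rule in Definition 4.3. New cells and uncovered points have value $Q_{\max}$.

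**Proposition 8.1.** *Theorem 7.6 holds for this learner, with $6\epsilon_c$ in place of $4\epsilon_c$ in the tolerance and $8k_p$ in place of $6k_p$ in (6).*

### The original learner

Let $\mathcal E$ be the event that at every settled step $i$:

- (a) $\|Q_i-\tilde BQ_i\|_\infty\le\epsilon_a$;
- (b) $|S_{u,n_u}(Q_i)|\le\epsilon_b\sqrt{n_u}$ for every unit $u$.

**Proposition 8.2.** *Run the original learner with $k\ge\epsilon_b^2/\eta^2$. Then (5) holds, and outside an event of probability at most $\delta/2$, $\mathcal E$ implies (6).*

Condition (a) is the intended meaning of the stopping test. Condition (b) is automatic in deterministic MDPs. In general it would follow from Hoeffding's inequality if $Q_i$ were fixed in advance, and the counterexample exploits the fact that it is not.

## 9 Related Work

The model, the TCE metric, the backup and the target bound are due to Pazis and Parr (2016). Their proof is in a separate appendix that we have not seen, so Proposition 7.2 addresses the published statement and algorithm.

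The standard PAC-MDP argument truncates the horizon and counts escapes from a set of known states (Kakade 2003; Strehl, Li, and Littman 2009). The closest precedent for Lemma 7.5 is the reduction of Zhang, Zhou, and Ji (2021) from sample complexity to clipped Bellman error, which also truncates the horizon. We avoid truncation by using the classical moment argument of Khas'minskii (1959).

Zhang, Chen, Lee, and Du (2023) handle sample reuse by concentrating a sum over all state-actions and taking a union bound over descriptions of the whole run. Lemma 7.4 borrows that strategy. Their argument relies on the separate layers of a time-inhomogeneous, finite-horizon MDP, whereas ours uses the standard layer-cake decomposition into level sets. Zhou, Zhang, Fazel, and Du (2026) also use monotonicity to shrink a union bound, for the deterministic sequence of optimal finite-horizon value functions.

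Taking the minimum with the previous value is a familiar device (Azar, Osband, and Munos 2017). The comparison function in Lemma 7.3 is a pessimistic aggregate in the spirit of Givan, Leach, and Dean (2000).

## 10 Future Work

We have not shown that all three changes are necessary. In particular, we leave open whether the original learner satisfies (4) in discrete MDPs without generalization, and whether the monotone learner does so with the original $k$.

## Appendix: Proofs

### Proof of Proposition 7.2

*The instance.* Take $\gamma=\frac12$, $R_{\max}=1$, $Q_{\max}=2$ and $\epsilon_s=\epsilon_a=\frac1{100}$. The start state $s_0$ has two actions:

- *stay* earns $\frac14$ and remains at $s_0$;
- *leave* earns $0$ and moves to a state $(g,y)$ drawn uniformly from $\{1,\dots,m\}\times[0,1]$.

Each state $(g,y)$ has actions $+$ and $-$, both of which earn $0$ and return to $s_0$. Hence $V^*\ge\frac14$ everywhere. The learner finishes its sweeps between steps.

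Call the points with a common $g$ a *group*, and call $(g,y,+)$ and $(g,y,-)$ *opposite*. Distinct points are at distance 2 if they are in the same group and not opposite, and at distance 4 otherwise. This is a metric because $4\le2+2$. Let $d_{known}=2$.

*The hypotheses.* A point of a group covers the whole group except its opposite, so any two distinct points of the group cover it. Hence $N=2m+2$. Points at distance 2 have identical rewards and transitions. Points at distance 4 have $d^+=2$, while $0\le B^\pi Q_U\le2$. Thus $\epsilon_c=0$ and $\epsilon=\frac7{100}$. Take the least admissible $k$, which is $O(\log m)$. The side condition then holds for large $m$.

*Leaving stays overvalued.* Draw the successive outcomes of *leave* in advance. Almost surely their $y$ coordinates are distinct. Let $E$ be the event that the first $k$ outcomes $z_1,\dots,z_k$ lie in distinct groups. Then $\Pr(E)\ge1-k^2/m$, which tends to 1.

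On $E$, the point chosen at $z_l$ becomes the first center of its group. Only its opposite could become a second center there, and $z_l$ is never revisited. That opposite is therefore always at distance 4 from every center, so its value is always 2.

It follows that $V_{Q_U}(z_l)=2$ at all times, and every backup of the unit at $(s_0,\textit{leave})$ exceeds 1. Any other unit serving that point gives it value 2. Thus $Q_i(s_0,\textit{leave})\ge1$ for all $i$.

*Staying is abandoned.* Suppose that *stay* has been taken $k$ times. Its unit is then full and serves its own center. Let $Q$ be the function used at a later step, and let $Q'$ be the input to the sweep that produced it. Each action at $s_0$ either is a center, and so passed the stopping test, or has $Q$-value 2. Hence $V_{Q'}(s_0)\le V_Q(s_0)+\epsilon_a$. If *stay* were greedy, we would have
$$V_Q(s_0)\le b_k+\tfrac14+\tfrac12\big(V_Q(s_0)+\epsilon_a\big).$$
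Since $b_k\le\eta=\frac1{200}$, this gives $V_Q(s_0)\le0.52$, which contradicts $Q(s_0,\textit{leave})\ge1$. So on $E$, *stay* is taken at most $k$ times.

*The cost.* On $E$, the total reward is at most $k/4$, and the $k$-th departure occurs before step $3k$. Thus $E\in\mathcal F_{3k}$ up to a null set, and
$$\mathbb E\Big[\mathbf 1_E\sum_{i\ge3k}V_i^{\tilde\pi}\Big]\le Hk/4<\infty .$$
Almost surely on $E$, therefore, $V_i^{\tilde\pi}\to0$ and $\liminf_i\epsilon_e(i)\ge\frac14-\frac7{100}>0$. There are only finitely many delay steps, so the sum in (4) diverges. ∎

### A concentration inequality

Hoeffding's lemma (1963) states that a mean-zero variable $\xi$ confined to an interval of length $w$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2w^2/8}$ for all real $\lambda$.

Fix $n$, a set $I$ of cells, and deterministic functions $f_u$ with values in $[0,Q_{\max}]$. Consider $\sum_{u\in I}S_{u,n}(f_u)$. Whether step $l$ contributes, and with which function, is determined by $\mathcal F_l$. Given $\mathcal F_l$, its term has mean zero and lies in an interval of length $\hat Q_{\max}$.

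The running product of the factors $\exp(\lambda\cdot\text{term}-\lambda^2\hat Q_{\max}^2/8)$ over contributing steps is therefore a nonnegative supermartingale. At most $n|I|$ steps contribute, so Fatou's lemma gives
$$\mathbb E\exp\Big(\lambda\sum_{u\in I}S_{u,n}(f_u)\Big)\le\exp\big(\lambda^2\hat Q_{\max}^2\,n|I|/8\big). \tag{7}$$

### Proof of Lemma 7.3

Applying $B$ and then taking the infimum over each cell is a $\gamma$-contraction that preserves nonnegativity. Let $W$ be its fixed point, so that $W(u)=\inf_{x\in u}BW(x)$.

Since $W\le BW$, (1) gives $W\le Q^*\le Q_{\max}$, so $W$ is a cell function. Now (2) gives $BW\le W+2\epsilon_c$, and (1) gives $W\ge Q^*-2H\epsilon_c$.

The function $W$ is deterministic. By (7) with $\lambda=-4b_n/\hat Q_{\max}^2$ and Markov's inequality,
$$\Pr\big(S_{u,n}(W)<-nb_n\big)\le e^{-2\epsilon_b^2/\hat Q_{\max}^2}=\frac{\delta}{4LN^2}.$$
With probability at least $1-\delta/4$, none of these at most $NL$ events occurs. Then (3) gives $F(W,u)\ge W(u)$ at every sweep. Since $F$ is monotone, each sweep preserves the initial inequality $Q\ge W$. ∎

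### Proof of Lemma 7.4

For a set $A$ of cells, let $\chi_A$ equal $Q_{\max}$ on $A$ and 0 elsewhere. A *nested assignment* consists of a set $I$ of cells and sets of cells $(A_u)_{u\in I}$ that are totally ordered by inclusion. Such sets are initial segments of a single ordering of the cells. Each cell either lies outside $I$ or selects a segment, so there are at most $N!\,(N+2)^N\le(2N^2)^N$ nested assignments.

Fix one assignment and one $n\in K$. By (7) with $\lambda=8\eta/\hat Q_{\max}^2$ and Markov's inequality,
$$\sum_{u\in I}\big(S_{u,n}(\chi_{A_u})-n\eta\big)\le Z \tag{8}$$
fails with probability at most $e^{-\lambda Z}=\big(\delta/(4LN^2)\big)^N$. Hence (8) holds for all assignments and all $n\in K$, except with probability at most $L\big(\delta/(2L)\big)^N\le\delta/4$.

On that event, choose any $I$ and any published functions $(f_u)_{u\in I}$. Any two published functions are pointwise comparable. For each threshold $\theta$, the sets $A_u^\theta=\{f_u>\theta\}$ therefore form a nested assignment. Moreover,
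$$V_{\chi_{A_u^\theta}}(s)=Q_{\max}\mathbf 1\{V_{f_u}(s)>\theta\},$$
whose average over $\theta\in[0,Q_{\max}]$ is $V_{f_u}(s)$. Since $S_{u,n}(f)$ is affine in $V_f$, averaging (8) over $\theta$ gives
$$\sum_{u\in I}\big(S_{u,n}(f_u)-n\eta\big)\le Z .$$
Take the supremum over $I$ and the $f_u$. ∎

### Proof of Lemma 7.5

Call step $i$ *live* if it is settled and $e_1+\dots+e_i\le C$. This is determined by $\mathcal F_i$. Call a live step a *break* if $i^+$ is not live or $Q_{i^+}\ne Q_i$.

Within one MDP the intervals $[i,i^+)$ are disjoint, so at most $NL$ of them contain a trigger. A break without a trigger means that the budget $C$ has been exceeded, so it is the last live step of that MDP. Each MDP thus has at most $NL+1$ breaks.

At live steps, define
$$Y_i=\big(Q_i(x_i)-V_i^{\tilde\pi}-H\kappa\big)_+,\qquad c_i=e_i+Q_{\max}\mathbf 1\{i\text{ is a break}\},$$
and set both to zero elsewhere. On every run,
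$$H\sum_ic_i\le G:=H\big(C+k_p(NL+1)Q_{\max}\big).$$

Since $V_i^{\tilde\pi}=\mathbb E[r_i+\gamma V_{i^+}^{\tilde\pi}\mid\mathcal F_i]$ and $H\kappa=\kappa+\gamma H\kappa$,
$$Q_i(x_i)-V_i^{\tilde\pi}-H\kappa=\big(Q_i(x_i)-BQ_i(x_i)-\kappa\big)+\gamma\,\mathbb E\big[V_{Q_i}(s_i')-V_{i^+}^{\tilde\pi}-H\kappa\mid\mathcal F_i\big].$$
The quantity inside the expectation is always at most $Q_{\max}$. If $i$ is live and not a break, greediness gives $V_{Q_i}(s_i')=Q_{i^+}(x_{i^+})$, so that quantity is at most $Y_{i^+}$. Hence $Y_i\le\mathbb E[c_i+\gamma Y_{i^+}\mid\mathcal F_i]$ at live steps, and this is trivial at all other steps. The $Y_i$ are bounded, so iterating gives
$$Y_i\le\mathbb E[\,c_i+\gamma c_{i^+}+\gamma^2c_{i^{++}}+\cdots\mid\mathcal F_i\,].$$
When we sum over $i\ge t$, each $c_l$ receives total weight at most $H$. Therefore
$$\mathbb E\Big[\sum_{i\ge t}Y_i\,\Big|\,\mathcal F_t\Big]\le G\quad\text{for every }t. \tag{9}$$

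Let $Y=\sum_iY_i$. Applying (9) to the last index $p$ times in succession,
$$\mathbb E\,Y^p\le p!\;\mathbb E\sum_{i_1\le\dots\le i_p}Y_{i_1}\cdots Y_{i_p}\le p!\,G^p .$$
Thus $\mathbb Ee^{Y/(2G)}\le2$, and $\Pr\big(Y>2G\ln(4/\delta)\big)\le\delta/2$. If $\sum_ie_i\le C$, every settled step is live, so $Y$ is the sum in the lemma. ∎

### Proof of Theorem 7.6

Each step costs at most $Q_{\max}$, and MDP $j$ has at most $\sum_{n,u}D_{u,j,n}$ delay steps. This gives (5).

Set $\kappa=2\epsilon_c+\epsilon_a+3\eta$ and $C=NQ_{\max}+2LZ$. With probability at least $1-\delta$, the conclusions of all three lemmas hold. We first check that $\sum_ie_i\le C$ on this event.

Consider a settled step $i$ in cell $u$, and let $n$ be the active count of $u$ from samples $1,\dots,i-1$. If $n=0$, then $e_i\le Q_{\max}$, and this happens at most once per cell.

If $n>0$, let $Q'$ be the input to the last sweep. The stopping test gives $Q_i(x_i)\le F(Q',u)\le F(Q_i,u)+\epsilon_a$. By (2) and (3),
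$$Q_i(x_i)-BQ_i(x_i)\le2\epsilon_c+\epsilon_a+b_n+\eta+\frac{Z_{u,n}}n,$$
so $e_i\le(b_n+Z_{u,n}/n-2\eta)_+$. There are two cases.

- If $n=k$, then $b_k\le\eta$ and $Z_{u,k}/k\le Z/k\le\eta/4$, so $e_i=0$.
- If $n<k$, the AM–GM inequality gives $b_n\le\eta+\epsilon_b^2/(4\eta n)$, so $e_i\le(Z/N+Z_{u,n})/n$. At most $n$ steps visit $u$ while its active count is $n$.

Summing over $u$ and $n$ with Lemma 7.4 gives $\sum_ie_i\le NQ_{\max}+2LZ=C$.

By Lemma 7.3 and greediness, $V^*(s_i)\le Q_i(x_i)+2H\epsilon_c$. Since $2H\epsilon_c+H\kappa\le\epsilon$,
$$\epsilon_e(i)\le\big(Q_i(x_i)-V_i^{\tilde\pi}-H\kappa\big)_+ .$$
Non-delay steps are settled, so Lemma 7.5 bounds their total cost. Substituting $C$ and using $N+k_p(NL+1)\le3k_pNL$ gives (6). ∎

### Proof of Proposition 8.1

The centers are reachable and pairwise more than $d_{known}$ apart. Any maximal set with these properties is a minimal cover, so the final list of centers extends to a minimal cover of size at most $N$. Number its cells in order of creation, with the added centers last. Published functions are constant on these cells, so (2) applies to them. The index of the cell of $x_l$ is determined by $\mathcal F_l$. Hence (7) still holds, even if the function used in the $l$-th term is only $\mathcal F_l$-measurable.

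In Lemma 7.3, take $W$ from any fixed minimal cover. If $x$ and $y$ share a learned cell, Definition 4.4 gives $BW(y)\ge BW(x)-2\epsilon_c\ge W(x)-2\epsilon_c$. The same induction then preserves $Q\ge W-2H\epsilon_c$, so $Q_i\ge Q^*-4H\epsilon_c$.

In Lemma 7.4, replace $\chi_A$ in the $l$-th term by the function that agrees with it on the cells created before $s'_l$ is examined, and is zero elsewhere. This function is $\mathcal F_l$-measurable, so the union bound applies. Restoring $\chi_A$ can only increase the subtracted Bellman term. It changes the value at $s_l'$ only if that state creates a center, which happens at most $N$ times. Thus (8), and with it the lemma, holds with bound $Z+NQ_{\max}$.

We may assume $\eta\le Q_{\max}/3$, since otherwise every cost is zero. As $\epsilon_b\ge Q_{\max}$, we have $(Z+NQ_{\max})/k\le\eta/4+\eta/3<\eta$. The proof of Theorem 7.6 now applies with $C$ increased by $NLQ_{\max}$. ∎

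### Proof of Proposition 8.2

The proof of (5) is unchanged. Use the same $\kappa$ and $C$ as in Theorem 7.6, and work on $\mathcal E$. Let $Q=Q_i$ at a settled step $i>1$, and let $u$ serve $x$. Condition (b), identity (3) and Definition 4.4 give
$$BQ(x)-2\epsilon_c\le F(Q,u)+d^+(x,u)\le BQ(x)+2\epsilon_c+2\big(b_{n_u}+d^+(x,u)\big).$$

By the left inequality and (a), $\Delta=\sup(Q^*-Q)_+$ satisfies $\Delta\le\gamma\Delta+2\epsilon_c+\epsilon_a$. Hence $Q_i\ge Q^*-H(2\epsilon_c+\epsilon_a)$, which also holds for $Q_1\equiv Q_{\max}$.

At most $N$ steps open a unit, and each has $e_i\le Q_{\max}$. At any other settled step, choose a unit $v$ within $d_{known}$ of $x_i$, and put $n=n_v$. The serving unit minimizes $b_{n_u}+d^+(x_i,u)$, so the right inequality and (a) give
$$e_i\le(2b_n-3\eta)_+\le\frac{\epsilon_b^2}{3\eta n}.$$
The middle expression vanishes when $n=k$. When $n<k$, the step adds a sample to $v$, so each pair $(v,n)$ is chosen at most $n$ times. Thus $\sum_ie_i\le NQ_{\max}+NL\epsilon_b^2/(3\eta)\le C$. Since $H(2\epsilon_c+\epsilon_a)+H\kappa=\epsilon$, Lemma 7.5 gives (6). ∎
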